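# The exact smoothing rate of the multigrid V-cycle for a one-dimensional peridynamic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-dimensional peridynamic model with constant kernel and horizon $\delta$ on a bar of length $b$, discretized with mesh size $h$. It is solved by the Galerkin V-cycle with $l$ pre- and post-smoothing Jacobi steps of weight $\omega\le 1/3$. For $\delta\le h$ the convergence factor is known to be $O(1/l)$. We show that for $R=\delta/h>1$ it equals
$$\frac{\Gamma(R)}{\sqrt{\omega l}}\bigl(1+O(l^{-1/12})\bigr)+O\Bigl(\frac1l+\frac\delta b\Bigr),$$
uniformly in $R$ and in the number of levels. The constant $\Gamma(R)>0$ is given explicitly by the Milne extrapolation lengths of the grids. It has order $(R-1)^4$ as $R\downarrow1$ and is asymptotic to about $0.138/\sqrt{\log_2R}$ as $R\to\infty$. The approximation property behind the classical estimate fails for every $R>1$. Nevertheless, adding one explicit affine function to each coarse grid correction restores the bound $O(1/l)$, uniformly in $h$ and $\delta$.

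## 1. Introduction

In peridynamics [14] and nonlocal diffusion [9], points interact up to a distance $\delta$, and the boundary condition is imposed on a layer of that width. On a uniform mesh of size $h$, the scheme of Tian and Du [16] gives a symmetric Toeplitz matrix whose bandwidth is governed by $R=\delta/h$. For $R\le1$ it is the three-point Laplacian.

Two-grid convergence for classes of Toeplitz matrices was proved in [4], and V-cycle optimality for the related matrix algebras in [1]. Chen and Deng [5] proved that the two-grid method for the peridynamic model converges uniformly in $h$ and $\delta$; see [6] for extensions. More recent results include a preconditioner that is robust in $h$ and $\delta$ [12] and a uniformly contractive V-cycle for the fractional Laplacian [11]. The dependence on the number $l$ of smoothing steps is a finer matter. For local problems the V-cycle factor is $O(1/l)$ under full regularity [2], and Brenner [3] obtained fractional powers of $1/l$ as upper bounds under partial regularity. Chen and Deng obtained the bound $1/(2\omega l+1)$ for $R\le1$, and proposed to verify the underlying approximation condition [5, (4.7)] in general.

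We ask what replaces $1/(2\omega l+1)$ once the horizon exceeds the mesh size, and how the horizon enters. For the constant kernel in one dimension, the answer comes from the boundary. Seen from the interior, the discrete problem on each grid behaves like a local problem on a slightly longer bar. The added length at each end is called the Milne length, and it shrinks under Galerkin coarsening. We prove the following consequences.

- The approximation condition fails for every $R>1$: its best constant grows like $1/h$ (Corollary 3.4).
- The differences of successive Milne lengths determine the coefficient of $l^{-1/2}$ in the V-cycle factor exactly (Theorem 4.5).
- When $b/\delta\ge C\,l^{3/2}\sqrt{\log_2 2R}$, the factor is comparable to $l^{-1}+\min\{R-1,1\}^4(l\log_2 2R)^{-1/2}$ (Theorem 4.6).
- Compensating for the change of length costs two inner products and one vector update per level, and gives a factor $O(1/l)$ (Theorem 4.3).

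Several ingredients come from elsewhere. The Wiener–Hopf formula for the Milne length is classical in the theory of random walks; see [8, 13]. Asymptotics of Toeplitz inverses with a fixed symbol of this type go back to Spitzer and Stone [15], whereas we need a remainder that is uniform in the horizon and the level. The additive form of the V-cycle error is used in [3], and our comparison with the heat equation uses the elliptic projection of [17]. The correction is similar in spirit to energy corrections at re-entrant corners [10].

Section 2 describes the scheme and the V-cycle. Section 3 computes the error of one coarse grid correction, and Section 4 treats the whole cycle. Section 5 evaluates the constants in an example, and Section 6 concludes.

## 2. Preliminaries: discrete model and V-cycle

The weight $\omega\in(0,1/3]$ is fixed. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend at most on $\omega$.

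### 2.1. The nonlocal problem and its stiffness matrix

Consider
$$-\frac3{\delta^3}\int_{-\delta}^{\delta}\bigl(u(x+y)-u(x)\bigr)\,dy=f(x),\qquad 0<x<b,$$
with $u$ prescribed outside $(0,b)$. Let $h=b/M$, where $M=2^J$ and $J\ge2$. Assume $1<R=\delta/h\le M$ and put $r=\lfloor R\rfloor$. We measure lengths in units of $h$, so that the bar is $(0,M)$ and $\delta/b=R/M$.

For grid functions vanishing outside $(0,M)$, the matrix of [5, 16] has the bilinear form
$$a(y,z)=\sum_{j\ge1}c_j\sum_{i\in\mathbb Z}\bigl(y(i+j)-y(i)\bigr)\bigl(z(i+j)-z(i)\bigr),\qquad c_j=\frac3{jR^3}\int_0^Rx\,(1-|x-j|)_+\,dx.$$
We write $\|y\|_A^2=a(y,y)$. The weights vanish for $j>r+1$ and satisfy
$$\sum_jj^2c_j=1,\qquad 0\le c_j\le3R^{-3},\qquad c_j=3R^{-3}\ \ (j<r),\qquad c_r\ge R^{-3}.\tag{2.1}$$
For $1<R\le2$ one has $c_2=(R-1)^2(2R+1)/(4R^3)$.

### 2.2. The multigrid hierarchy

We number the levels $s=0,\dots,J-1$ from the finest grid, and set
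$$H_s=2^s,\qquad R_s=\max\{R,H_s\},\qquad \nu_s=R_s/H_s.$$
Let $V_s$ be the space of continuous piecewise linear functions of mesh size $H_s$ that vanish outside $(0,M)$. We identify them with their nodal vectors and use the inner product $(y,z)_s=H_s\sum_iy(iH_s)z(iH_s)$. Define $A_s$ and $\Delta_s$ on $V_s$ by
$$(A_sy,z)_s=a(y,z),\qquad (\Delta_sy,z)_s=\int y'z'\,dx.$$
The $A_s$ are the Galerkin matrices for linear interpolation and full weighting $Q$. Let $P_s$ be the $a$-orthogonal projection onto $V_s$. Then $A_{s+1}P_{s+1}=QA_s$ on $V_s$, and $\|Qg\|_{s+1}\le\|g\|_s$.

Let $\lambda_s$ be the diagonal entry of $A_s$, and let $K_s=I-\omega\lambda_s^{-1}A_s$. By [5, Lemma 4.2], the Galerkin coarsenings of a weakly diagonally dominant symmetric Toeplitz M-matrix satisfy $\lambda_{\max}(A_s)\le3\lambda_s$. Hence $0\le K_s\le I$. The V-cycle with $l\ge1$ pre- and post-smoothing steps has error operators
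$$E_{J-1}=0,\qquad E_s=K_s^l\,(I-P_{s+1}+E_{s+1}P_{s+1})\,K_s^l.\tag{2.2}$$
Its convergence factor is $\rho=\|E_0\|_A$.

Put $\sigma(\theta)=2-2\cos\theta$ and
$$p_n=\sum_jc_j(j-|n|)_+,\qquad p_n^{(s)}=\sum_ip_i\,(1-|i/H_s-n|)_+,\qquad \mu_s(\theta)=\sum_np_n^{(s)}e^{\mathrm in\theta}.$$
Both $p$ and $p^{(s)}$ are symmetric probability distributions on $\mathbb Z$. The degree of $\mu_s$ is at most $\lceil R/H_s\rceil\le2\nu_s$. Since $|x|$ is linear between consecutive integers, the number
$$\alpha=\tfrac12\sum_n|n|p_n=\tfrac12H_s\sum_n|n|p_n^{(s)}\in(0,R/2]\tag{2.3}$$
does not depend on $s$. The quantities $\mu_s$ and $\lambda_s$ do not depend on $J$, so we regard them as defined for all $s\ge0$.

**Lemma 2.1.** *The matrix $A_s$ is Toeplitz with generating function $H_s^{-2}\sigma\mu_s$. For $|\theta|\le\pi$,*
$$1\le1/\mu_s\le1+C\nu_s^2\theta^2,\qquad \sigma\mu_s\le C\nu_s^{-2}.\tag{2.4}$$
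*Moreover $A_s\le\Delta_s$, $\lambda_s\asymp R_s^{-2}$, and*
$$\|y\,1_{(0,x]}\|_s\le Cx\,\|y\|_A\qquad(y\in V_s,\ x\ge R_s).\tag{2.5}$$

*Proof.* With $z_i=y(i)-y(i-1)$ we have $a(y,y)=\sum_{i,i'}p_{i-i'}z_iz_{i'}$. For $y\in V_s$ the sequence $z$ is constant on blocks of length $H_s$. Summing over pairs of blocks gives the generating function.

Next, $\sum_{j\le r}\sigma(j\theta)\ge cr\min\{1,r^2\theta^2\}$. For $r|\theta|\le\pi$ this follows from $\sigma(j\theta)\ge4j^2\theta^2/\pi^2$. Otherwise the sum is at least $2r+1-1/|\sin(\theta/2)|\ge r$. Together with (2.1) and $\mu_0\le1$, this gives $\mu_0\asymp(1+R^2\theta^2)^{-1}$.

The aliasing formula reads
$$\mu_s(\theta)=\sum_{\substack{-\pi<t\le\pi\\ H_st\equiv\theta\ (2\pi)}}\mu_0(t)\,\frac{\sin^2(H_st/2)}{H_s^2\sin^2(t/2)}.$$
The weights sum to one, the weight at $t=\theta/H_s$ is at least $4/\pi^2$, and every $t$ satisfies $|t|\ge|\theta|/H_s$. Therefore $\mu_s\asymp(1+\nu_s^2\theta^2)^{-1}$. The bound on the degree gives $0\le1-\mu_s\le2\nu_s^2\theta^2$. These two facts imply (2.4), hence $A_s\le\Delta_s$ and $\lambda_s\asymp R_s^{-2}$.

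Finally let $k=\lceil x/H_s\rceil$. The nodal values satisfy $\sum_{i\le k}y_i^2\le\sum_{i\in\mathbb Z}(y_i-y_{i-k})^2$. By (2.4), $\sigma(k\theta)\le Ck^2\sigma(\theta)\mu_s(\theta)$, and (2.5) follows. ∎

The squared error left by an exact coarse grid correction, as a function of the residual $g\in V_s$, is
$$e_s(g)=\|(I-P_{s+1})A_s^{-1}g\|_A^2=(A_s^{-1}g,g)_s-(A_{s+1}^{-1}Qg,Qg)_{s+1}.\tag{2.6}$$
Given $v\in V_0$ with $\|v\|_A=1$, put $u_0=v$ and, for $0\le s\le J-2$,
$$w_s=K_s^lu_s,\qquad g_s=A_sw_s,\qquad u_{s+1}=P_{s+1}w_s,\qquad d_s=\|u_s\|_A^2-\|w_s\|_A^2.$$
By (2.2), $E_0$ is $a$-symmetric and
$$a(E_0v,v)=\sum_se_s(g_s)=1-\mathcal D,\qquad \mathcal D:=\sum_sd_s+\|u_{J-1}\|_A^2.\tag{2.7}$$
The smoothing on level $s$ acts as diffusion for a time $k_s$, and $T_s$ is the accumulated time:
$$k_s=\frac{\omega l}{\lambda_s},\qquad \tau_s=\sum_{i=0}^s\frac1{\lambda_i}\asymp H_s^2+(s+1)R^2,\qquad T_s=\omega l\,\tau_s.\tag{2.8}$$

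**Lemma 2.2.** *For $0\le s\le J-2$ we have $\|A_{s+1}u_{s+1}\|_{s+1}\le\|g_s\|_s\le\|A_su_s\|_s$ and*
$$2k_s\|g_s\|_s^2+2k_s^2\|g_s\|_A^2\le d_s\le2k_s\|A_su_s\|_s^2,\qquad \|g_s\|_s^2\le\frac{\mathcal D}{2T_s}.\tag{2.9}$$

*Proof.* The residual norms decrease because $K_s$ and $Q$ are contractions. For $0\le x\le1$,
$$(1-x)^{2l}(2lx+2l^2x^2)\le1-(1-x)^{2l}\le2lx.$$
Applied to the eigenvalues of $\omega A_s/\lambda_s$, this gives the bounds on $d_s$. Summing $d_i\ge2k_i\|g_s\|_s^2$ over $i\le s$ gives the last bound. ∎

## 3. The coarse grid correction for the nonlocal model

Define the *Milne length* $\xi_s$ of level $s$, and its decrement $\eta_s$, by
$$\xi_s=-\frac{H_s}{2\pi}\int_{-\pi}^{\pi}\frac{\log\mu_s(\theta)}{\sigma(\theta)}\,d\theta,\qquad \eta_s=\xi_s-\xi_{s+1}.\tag{3.1}$$
Since $\frac1{2\pi}\int_{-\pi}^\pi\sigma(n\theta)/\sigma(\theta)\,d\theta=|n|$, formula (2.3) gives
$$\chi_s:=\xi_s-\alpha=\frac{H_s}{2\pi}\int_{-\pi}^{\pi}\frac{\mu_s-1-\log\mu_s}{\sigma}\,d\theta\ \ge0.\tag{3.2}$$

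The first lemma says that the discrete harmonic function on the half-line is affine up to a boundary layer.

**Lemma 3.1.** *Fix $s$, write $\xi=\xi_s/H_s$ and $\nu=\nu_s$, and let $\mathcal A$ be the convolution on $\mathbb Z$ with symbol $\sigma\mu_s$. Then $\xi_s\le2R$. There is a sequence $\beta$ with $\beta_i=-i-\xi$ for $i\le0$, with $(\mathcal A\beta)_i=0$ for $i\ge1$, and with*
$$\sum_{i\ge1}e^{2\varepsilon i/\nu}\beta_i^2\le C\nu\,(R/H_s)^2,\tag{3.3}$$
*where $\varepsilon>0$ is absolute. If $H_s\ge R$ or $R\le2$, then*
$$\xi_s=\tfrac12H_s\bigl(1-\sqrt{1-4\alpha/H_s}\bigr)\in[\alpha,2\alpha],\qquad \chi_s=\xi_s^2/H_s.\tag{3.4}$$

*Proof.* By the Fejér–Riesz theorem, $\mu_s(\theta)=|q(e^{\mathrm i\theta})|^2$. Here $q$ is a real polynomial of degree at most $2\nu$, without zeros in $|z|\le1$, and $q(1)=1$. Write $\log q=\sum_n\gamma_nz^n$. Then $\log\mu_s=-\sum_{n\ge1}\gamma_n\sigma(n\theta)$, so $\xi=\sum_nn\gamma_n=q'(1)$.

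Let $Z_i=0$ for $i\le0$ and $\sum_{i\ge1}Z_iz^i=z/((1-z)^2q(z))$. Convolution with the coefficients of $(1-z)q(z)$ turns $Z$ into the indicator of $\{i\ge1\}$. The remaining factor $(1-z^{-1})q(z^{-1})$ of $\mathcal A$ annihilates this indicator at all $i\ge1$. Also $\mathcal A$ annihilates affine sequences. So $\beta_i=Z_i-i-\xi$ has the first two properties, and
$$B(z):=\sum_{i\ge1}\beta_iz^i=\frac{z}{(1-z)^2}\Bigl(\frac1{q(z)}-1-\xi(1-z)\Bigr).$$

*Case 1: $H_s\le R$.* On the unit circle, $|q|\le1$ and $|(1-z)q|\le C/\nu$. Bernstein's inequality gives $\xi\le2\nu$, that is, $\xi_s\le2R$. It also shows that these two polynomials change by at most $C\varepsilon$ and $C\varepsilon/\nu$, respectively, along the radius from $e^{\mathrm i\theta}$ to $e^{\varepsilon/\nu+\mathrm i\theta}$.

By (2.4), on the unit circle $|q|\ge c$ where $\nu|\theta|\le1$, and $|(1-z)q|\ge c/\nu$ elsewhere. For small $\varepsilon$ it follows that $|1/q|\le C(1+\nu|1-z|)$ on $1\le|z|\le e^{\varepsilon/\nu}$. Thus $B$ is analytic in $|z|\le e^{\varepsilon/\nu}$, and $|B|\le C\nu/|1-z|$ on the boundary of this disc. Parseval's identity bounds the sum in (3.3) by $C\nu^3$, as required.

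*Case 2: $H_s\ge R$ or $R\le2$.* Now $\mu_s=1-(\alpha/H_s)\sigma$. Hence $q=1-\xi+\xi z$, with $\xi(1-\xi)=\alpha/H_s$ and $1-2\xi=\sqrt{\mu_s(\pi)}\ge c$. This gives (3.4) and $\xi_s\le R$. Since $B=\xi^2z/q$, the bound (3.3) follows as well. ∎

Let $\psi_s^-,\psi_s^+\in V_s$ take the values $1-x/M$ and $x/M$ at the interior nodes. For $g\in V_s$ put
$$\phi^\pm(g)=(g,\psi_s^\pm)_s,\qquad |\phi(g)|^2=\phi^-(g)^2+\phi^+(g)^2.$$
The numbers $\phi^\pm(g)$ are the inward slopes of $u=\Delta_s^{-1}g$ at the two ends. Consecutive slopes of $u$ differ by $H_s$ times a nodal value of $g$. Telescoping their squares and averaging over the cells gives $\phi^\pm(g)^2\le\|u'\|^2/M+2\|g\|_s\|u'\|$, with norms of derivatives taken in $L^2(0,M)$. Since $\|u'\|\le M\|g\|_s$ and $A_s\le\Delta_s$, we obtain
$$|\phi(g)|^2\le6\,\|g\|_s\,\|A_s^{-1}g\|_A.\tag{3.5}$$

**Lemma 3.2.** *Let $\beta_s^-\in V_s$ have the interior nodal values $H_s\beta_i$, and let $\beta_s^+$ be its mirror image. For $0\le s\le J-1$ and $g\in V_s$,*
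$$\bigl((A_s^{-1}-\Delta_s^{-1})g,g\bigr)_s=\xi_s|\phi(g)|^2+2\sum_\pm\phi^\pm(g)(\beta_s^\pm,g)_s+O\bigl(R_s^2\|g\|_s^2\bigr).\tag{3.6}$$

*Proof.* We use Euclidean norms. Put $n=M/H_s\ge\nu$, $A=H_s^2A_s$ and $L=H_s^2\Delta_s=\operatorname{tridiag}(-1,2,-1)$. Define on $\mathbb Z$
$$\psi^-_i=1-i/n,\qquad\psi^+_i=i/n,\qquad\beta^-_i=\beta_i,\qquad\beta^+_i=\beta_{n-i}.$$
As vectors, these are restricted to $1\le i\le n-1$. By (3.3), $\|\beta^\pm\|\le C\nu^{3/2}$ and $\|\beta^\pm\|_{\ell^1}\le C\nu^2$. Set
$$Y=L^{-1}+\sum_\pm\bigl(\xi\,\psi^\pm\psi^{\pm T}+\beta^\pm\psi^{\pm T}+\psi^\pm\beta^{\pm T}\bigr),\qquad X=A^{-1}-Y.$$
The assertion is that $\|X\|\le C\nu^2$. By (2.5), $\|A^{-1}\|+\|Y\|\le Cn^2$. So we may assume that $n/\nu$ exceeds a large absolute constant.

*Case 1: $g\perp\psi^\pm$.* The first and last entries of $u=L^{-1}g$ vanish. The Fourier transforms of the zero extensions therefore satisfy $\hat g=\sigma\hat u$. By the Cauchy–Schwarz inequality,
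$$g^TL^{-1}g\le g^TA^{-1}g\le\frac1{2\pi}\int\frac{|\hat g|^2}{\sigma\mu_s}=g^TL^{-1}g+\frac1{2\pi}\int\frac{1/\mu_s-1}{\sigma}\,|\hat g|^2.$$
Hence $0\le g^TXg\le C\nu^2\|g\|^2$ by (2.4).

*Case 2: $g$ is affine.* Normalize $\max_{[0,n]}|g|=1$, so that $\|g\|\ge c\sqrt n$. Let $U$ be the polynomial of degree at most three with $U_0=U_n=0$ and $2U_i-U_{i-1}-U_{i+1}=g_i$ on $\mathbb Z$. Then $\mathcal AU=g$, because $p^{(s)}$ is a symmetric probability distribution. The numbers $f^-=g^T\psi^-=U_1$ and $f^+=g^T\psi^+=U_{n-1}$ are bounded by $n$. The sequence
$$W=U+\sum_\pm f^\pm(\xi\psi^\pm+\beta^\pm)$$
satisfies $(\mathcal AW)_i=g_i$ for $1\le i\le n-1$.

For $-3\nu\le i\le0$ we have
$$U_i=f^-i+O(\nu^2),\qquad f^-(\xi\psi^-_i+\beta_i)=-f^-i+O(\nu^2),\qquad f^+\xi\psi_i^+=O(\nu^2).$$
On these indices the norm of $f^+\beta^+$ is at most $Cn\nu^{3/2}e^{-\varepsilon n/\nu}\le C\nu^{5/2}$. So $W$ has norm $O(\nu^{5/2})$ there, and likewise beyond the right end.

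The operator $\mathcal A$ has half-bandwidth at most $3\nu$ and norm $O(\nu^{-2})$. The interior part $W^\circ$ of $W$ thus satisfies $AW^\circ=g-y$, where $y$ is supported within $3\nu$ of the ends, $\|y\|\le C\nu^{1/2}$ and $\|y\|_{\ell^1}\le C\nu$. Since $Yg=W^\circ+\sum_\pm\psi^\pm\beta^{\pm T}g$,
$$Xg=Xy+Yy-\sum_\pm\psi^\pm\beta^{\pm T}g.$$
The columns of $L^{-1}$ that meet the support of $y$ have entries at most $3\nu$. Consequently each term of $Yy$, and the last sum, has norm $O(\nu^2\sqrt n)$. This gives
$$\|Xg\|\le C\bigl(\nu^2+\sqrt{\nu/n}\,\|X\|\bigr)\|g\|.$$

As $X$ is symmetric, the two cases yield $\|X\|\le C\nu^2+C\sqrt{\nu/n}\,\|X\|$. The last term is absorbed because $n/\nu$ is large. ∎

**Theorem 3.3.** *For $0\le s\le J-2$ and $g\in V_s$,*
$$\bigl|e_s(g)-\eta_s|\phi(g)|^2\bigr|\le CR_s^2\|g\|_s^2+CR\,|\phi(g)|\min\bigl\{R_s^{1/2}\|g\|_s,\ R_s\|g\|_\infty,\ R_s^{3/2}\|g\|_A\bigr\}.\tag{3.7}$$
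*Moreover $\eta_s\ge0$ for all $s$, and*
$$e_s(g)\le2\eta_s|\phi(g)|^2+CR_s^2\|g\|_s^2.\tag{3.8}$$

*Proof.* For the form $\int y'z'$, the hat functions at the odd nodes are orthogonal to each other and to $V_{s+1}$. Hence
$$(\Delta_s^{-1}g,g)_s-(\Delta_{s+1}^{-1}Qg,Qg)_{s+1}=\tfrac12H_s^2\|g^{\rm odd}\|_s^2,\tag{3.9}$$
where $g^{\rm odd}$ keeps only the values at odd nodes.

Let $\varphi^\pm\in V_s$ be the hat functions next to the two ends. Then $\phi^\pm(Qg)=\phi^\pm(g)-\frac12(\varphi^\pm,g)_s$ and $|(\varphi^\pm,g)_s|\le H_s^{1/2}\|g\|_s$. Also $(\beta_{s+1}^\pm,Qg)_{s+1}=(\beta_{s+1}^\pm,g)_s$. Inserting (3.6) on both levels, and (3.9), into (2.6) gives
$$e_s(g)=\eta_s|\phi(g)|^2+2\sum_\pm\phi^\pm(g)(z^\pm,g)_s+O(R_s^2\|g\|_s^2),\qquad z^\pm=\beta_s^\pm-\beta_{s+1}^\pm+\tfrac12\xi_{s+1}\varphi^\pm.$$

Lemma 3.1 shows that $\|e^{cx/R_s}z^-\|_s\le CRR_s^{1/2}$. The norm $\|e^{-cx/R_s}g\|_s$ is bounded by $\|g\|_s$ and by $CR_s^{1/2}\|g\|_\infty$. It is also bounded by $CR_s\|g\|_A$, as one sees from (2.5) with $x=R_s,2R_s,\dots$. The right end is symmetric, and (3.7) follows.

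If $g\in\operatorname{span}\{\psi_s^\pm\}$, then $|\phi(g)|\,\|g\|_\infty\le C\|g\|_s^2$. For such $g$ the right side of (3.7) is therefore $O(R_s^2\|g\|_s^2)$. Take $g=\psi_s^-+\psi_s^+$, for which $|\phi(g)|^2\asymp M^2$ and $\|g\|_s^2\le M$. Letting $J\to\infty$ gives $\eta_s\ge0$.

Finally, split an arbitrary $g$ orthogonally as $g'+g''$, with $g'\in\operatorname{span}\{\psi_s^\pm\}$ and $\phi(g'')=0$. Then (3.8) follows from $e_s(g)\le2e_s(g')+2e_s(g'')$. ∎

The condition [5, (4.7)] asks that $e_s(g)\le m_0\lambda_s^{-1}\|g\|_s^2$, with $m_0$ independent of the level and the mesh.

**Corollary 3.4.** *Fix $R>1$ and $s$. The best constant $m_0$ on level $s$ satisfies $m_0/M\to\lambda_s\eta_s/2$ as $J\to\infty$. This limit is positive whenever $H_s\ge R$. In particular, the condition fails for every $R>1$.*

*Proof.* The maximum of $|\phi(g)|^2/\|g\|_s^2$ is the largest eigenvalue of the Gram matrix of $\psi_s^\pm$, which is $(M-H_s)/2$. For fixed $R$ and $s$, the right side of (3.7) is at most a constant times $\sqrt M\|g\|_s^2$. Positivity follows from (3.4), where $\xi_s$ decreases strictly in $H_s$. ∎

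## 4. Convergence rate of the V-cycle with $\delta>h$

### 4.1. The constant $\Gamma(R)$

Define an infinite matrix $G$ and its norm on $\ell^2$ by
$$G_{st}=\sqrt{\frac{\eta_s\eta_t}{\pi(\tau_s+\tau_t)}}\quad(s,t\ge0),\qquad \Gamma=\Gamma(R)=\|G\|.\tag{4.1}$$
They depend only on $R$. The matrix is positive semidefinite because $(\pi t)^{-1/2}=\frac2\pi\int_0^\infty e^{-t\theta^2}d\theta$. Let
$$\mu_*(x)=\frac{6(x-\sin x)}{x^3},\qquad \chi_*=\frac1\pi\int_0^\infty\frac{\mu_*-1-\log\mu_*}{x^2}\,dx>0.$$

**Lemma 4.1.** *For $R>1$,*
$$\Gamma\asymp\operatorname{tr}G\asymp\frac{\min\{R-1,1\}^4}{\sqrt{\log_22R}}.$$
*As $R\to\infty$, $\Gamma(R)\sim\chi_*\sqrt{2/(\pi\log_2R)}$.*

*Proof.* By (3.4), $\chi_s\to0$, so $\sum_{s\ge t}\eta_s=\chi_t$. Testing $G$ with $(\sqrt{\eta_s})_{s<t}$, and splitting the trace at $t$, gives for every $t$
$$\frac{\chi_0-\chi_t}{\sqrt{2\pi\tau_t}}\le\Gamma\le\operatorname{tr}G\le\frac{\chi_0-\chi_t}{\sqrt{2\pi\tau_0}}+\frac{\chi_t}{\sqrt{2\pi\tau_t}}.\tag{4.2}$$

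*Case 1: $R$ is bounded.* If $R\le2$, then $\alpha=c_2$ and (3.4) gives $\chi_0\asymp\alpha^2\asymp(R-1)^4$.

If $R\ge2$, then $\sum_nn^2p_n=\frac16\sum_jc_jj^2(j^2-1)\ge cR^2$. So $1-\mu_0\ge cR^2\theta^2$ for $|\theta|\le1/R$. Using $\mu-1-\log\mu\ge\frac12(1-\mu)^2$ in (3.2), we get $cR\le\chi_0\le2R$.

In both situations (3.4) provides $t$ with $H_t\le CR$ and $\chi_t\le\chi_0/2$. Use this $t$ on the left of (4.2), and $t=0$ on the right.

*Case 2: $R\to\infty$.* We first show that, for $H_s\le R$,
$$|\chi_s/R-\chi_*|\le C(H_s/R)^{1/4}.\tag{4.3}$$
Put $\nu=R/H_s$. By (2.1), $p_n=\frac32R^{-3}(R-|n|)^2+O(R^{-2})$ for $|n|\le r$. The function $\mu_*$ is the Fourier transform of $\frac32(1-|y|)_+^2$. Passing from $p$ to $p^{(s)}$ moves each mass by at most $H_s$ on the fine grid. Hence
$$|\mu_s(x/\nu)-\mu_*(x)|\le C(1+x)/\nu\qquad(x\ge0).$$
With $\Phi(\mu)=\mu-1-\log\mu$, we have
$$\frac{\chi_s}R=\frac1\pi\int_0^{\pi\nu}\frac{\Phi(\mu_s(x/\nu))}{\nu^2\sigma(x/\nu)}\,dx.$$
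By (2.4) and its limit $1\le1/\mu_*\le1+Cx^2$, this integrand and that of $\chi_*$ are $O(x^{-2}\log(1+x^2))$. Outside $[\nu^{-1/3},\nu^{1/3}]$ they therefore contribute $O(\nu^{-1/4})$. Inside, they differ by at most $C(1+x)^3/(\nu x^2)$, whose integral is $O(\nu^{-1/3})$. This proves (4.3).

A hat function $\varphi\in V_s$ has $\sum_i\varphi(i)=H_s$ and $\sum_i\varphi(i)^2=(2H_s^2+1)/(3H_s)$. Also $2\sum_jc_j=6R^{-2}+O(R^{-3})$. Expanding $H_s\lambda_s=a(\varphi,\varphi)$ gives $R^2\lambda_s=4+O(H_s^{-2}+H_s/R)$ for $H_s\le R$. With $m=\log_2R$ and $\lambda_s\asymp R_s^{-2}$, it follows that
$$\tau_s=\tfrac14R^2\min\{s,m\}+O(R_s^2).$$
Take $H_t\asymp Rm^{1/4}$ on the left of (4.2), and $t=\lfloor m-\sqrt m\rfloor$ on the right. By (3.4) and (4.3), both sides equal $(1+o(1))\chi_*\sqrt{2/(\pi m)}$. ∎

*Remark.* The number $-\frac1\pi\int_0^\infty x^{-2}\log\mu_*\,dx=0.297952\ldots$ is, up to sign, the constant term in the expected maximum of a random walk with uniform steps [7, 8]. Since $\frac1\pi\int_0^\infty x^{-2}(1-\mu_*)\,dx=\frac18$, we have $\chi_*=0.172952\ldots$ and $\chi_*\sqrt{2/\pi}\approx0.138$.

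### 4.2. An upper bound and the corrected V-cycle

Define the $a$-symmetric nonnegative operator $F$ on $V_0$ by
$$a(Fv,v)=\sum_{s=0}^{J-2}\eta_s|\phi(g_s)|^2.$$

**Lemma 4.2.** *For all $l\ge1$,*
$$\|F\|_A\le C\Gamma l^{-1/2},\qquad \rho\le\min\bigl\{1-c,\ C(l^{-1}+\Gamma l^{-1/2})\bigr\}.$$

*Proof.* Let $\|v\|_A=1$. By (3.5) and (2.9),
$$|\phi(g_s)|^2\le C\sqrt{\mathcal D/T_s}.\tag{4.4}$$
Lemma 4.1 then gives $a(Fv,v)\le C\Gamma\sqrt{\mathcal D/l}$. By (2.9), $R_s^2\|g_s\|_s^2\le Cd_s/l$. So (2.7) and (3.8) imply
$$1-\mathcal D=a(E_0v,v)\le C\Gamma\sqrt{\mathcal D/l}+C\mathcal D/l.$$
Since $\mathcal D\le1$, this gives the second bound on $\rho$. Since $\Gamma\le C$, it also forces $\mathcal D\ge c$. ∎

The term $F$ can be removed from the cycle explicitly.

**Corrected V-cycle.** On each level $s\le J-2$:

1. Apply $l$ Jacobi steps, and let $g$ be the residual.
2. Add the coarse grid correction for $Qg$, computed by the corrected cycle on level $s+1$ (exactly, if $s+1=J-1$).
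3. With the same $g$, also add $\eta_s\bigl(\phi^-(g)\psi_s^-+\phi^+(g)\psi_s^+\bigr)$.
4. Apply $l$ Jacobi steps.

The matrices and grid transfers are unchanged. The only new data are the numbers $\eta_s$ from (3.1).

**Theorem 4.3.** *For $1<R\le M$ and $l\ge1$, the error operator of the corrected V-cycle is $E_0-F$, and*
$$\|E_0-F\|_A\le C/l.$$

*Proof.* Step 3 subtracts $\eta_s\sum_\pm a(\cdot,\psi_s^\pm)\psi_s^\pm$ from the middle factor in (2.2). Unrolling the recursion as in (2.7) gives an $a$-symmetric operator with quadratic form $\sum_s\bigl(e_s(g_s)-\eta_s|\phi(g_s)|^2\bigr)$. This is $E_0-F$.

*Case 1: $l<\log_22R$.* By Lemmas 4.1 and 4.2, both $E_0$ and $F$ have norm $O(1/l)$.

*Case 2: $l\ge\log_22R$.* Let $\|v\|_A=1$, and use (3.7) with the last entry of the minimum. The terms $R_s^2\|g_s\|_s^2$ sum to $O(1/l)$. By (2.9), $\|g_s\|_A\le C\sqrt{d_s}/(lR_s^2)$. Using (4.4), $\sum d_s\le1$ and (2.8), we bound the remaining terms by
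$$\frac Cl\sum_sRR_s^{-1/2}T_s^{-1/4}\sqrt{d_s}\le\frac Cl\Bigl(\sum_s\frac{R}{R_s\sqrt{l(s+1)}}\Bigr)^{1/2}\le\frac Cl\Bigl(\frac{\log_22R}{l}\Bigr)^{1/4}\le\frac Cl.\qquad∎$$

### 4.3. The exact rate of the standard V-cycle

By Theorem 4.3, $\rho=\|F\|_A+O(1/l)$, so it remains to compute $\|F\|_A$. Let $S_s=K_0^lK_1^l\cdots K_s^l:V_s\to V_0$. For $y\in V_s$ we have $a(v,S_sy)=a(w_s,y)=(g_s,y)_s$. Therefore, by (2.9),
$$\phi^\pm(g_s)=a(v,S_s\psi_s^\pm),\qquad \|S_sy\|_A\le(2T_s)^{-1/2}\|y\|_s.\tag{4.5}$$

For smooth $u$ with $u(0)=u(M)=0$, let $I_su\in V_s$ be its nodal interpolant, and put $\Pi_su=A_s^{-1}\Delta_sI_su$. Then $a(\Pi_su,z)=\int u'z'$ for all $z\in V_s$, so $\Pi_{s+1}=P_{s+1}\Pi_s$.

The vector $g=\Delta_sI_su$ satisfies $\|g\|_s\le\|u''\|$ and $|\phi^\pm(g)|\le\|u'\|_\infty$. Since $A_s\le\Delta_s$,
$$\|\Pi_su-I_su\|_A^2\le\bigl((A_s^{-1}-\Delta_s^{-1})g,g\bigr)_s=\|\Pi_su\|_A^2-\|(I_su)'\|^2.$$
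Lemmas 3.1 and 3.2, together with $\|(u-I_su)'\|\le H_s\|u''\|$, now give
$$\|\Pi_su-I_su\|_A+\bigl|\,\|\Pi_su\|_A-\|u'\|\,\bigr|\le C\bigl(R_s^{1/2}\|u'\|_\infty+R_s\|u''\|\bigr).\tag{4.6}$$

The solution of the Dirichlet heat equation on $(0,M)$ with initial value $1-x/M$ is
$$\zeta^-(t,x)=\frac2M\sum_{n\ge1}\frac{e^{-t\theta_n^2}}{\theta_n}\sin\theta_nx,\qquad\theta_n=\frac{\pi n}M.$$
Let $\zeta^+$ be its mirror image. Comparing the sums with integrals gives
$$\|\partial_x^j\zeta^\pm(t)\|\le Ct^{1/4-j/2},\qquad\|\partial_x^j\zeta^\pm(t)\|_\infty\le Ct^{-j/2}\qquad(1\le j\le5).\tag{4.7}$$

**Lemma 4.4.** *If $l\ge\log_22R$ and $0\le s\le J-2$, then*
$$\bigl\|S_s\psi_s^\pm-\Pi_0\zeta^\pm\bigl((1+l^{-1/3})T_s\bigr)\bigr\|_A\le Cl^{-1/12}T_s^{-1/4}.$$

*Proof.* It suffices to treat $\zeta=\zeta^-$. Put $t_0=l^{-1/3}T_s\ge cR_s^2$ and $\epsilon=l^{-1/12}T_s^{-1/4}$. Since $R_s\le C\sqrt{T_s/l}$, we have $\sqrt{R_s/t_0}\le C\epsilon$.

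We compare the iterate on level $i$ with $\Pi_i\zeta(t)$. The time starts at $t_0$ and advances by $\omega/\lambda_i$ at each Jacobi step, so it ends at $t_0+T_s$. All the $K_i$ are contractions in energy. There are three sources of error.

*The initial value.* By the maximum principle, $0\le1-x/M-\zeta(t_0,x)\le\operatorname{erfc}(x/(2\sqrt{t_0}))$. Hence $\|\psi_s^--I_s\zeta(t_0)\|_s\le Ct_0^{1/4}$. By (4.5), this difference contributes at most $Ct_0^{1/4}T_s^{-1/2}=C\epsilon$. Replacing $I_s\zeta(t_0)$ by $\Pi_s\zeta(t_0)$ costs $C\sqrt{R_s/t_0}$, by (4.6) and (4.7).

*The Jacobi steps.* Let $i\le s$, $t\ge t_0$ and $k=\omega/\lambda_i\le CR_s^2$. Then
$$\Pi_i\zeta(t+k)-K_i\Pi_i\zeta(t)=\int_t^{t+k}\bigl(\Pi_i\zeta_{xx}(t')+\Delta_iI_i\zeta(t)\bigr)\,dt'.$$
We have $\Delta_iI_i\zeta=-I_iD^2\zeta$, where $D^2$ is the central second difference quotient of step $H_i$, applied to the sine series. So the integrand equals
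$$(\Pi_i-I_i)\zeta_{xx}(t')+I_i\bigl(\zeta_{xx}(t')-\zeta_{xx}(t)\bigr)+I_i(\zeta_{xx}-D^2\zeta)(t).$$
By (4.6), (4.7) and $\|I_iu\|_A\le\|u'\|$, its energy norm is at most
$$C\bigl(R_s^{1/2}t^{-3/2}+R_st^{-7/4}+R_s^2t^{-9/4}\bigr)\le CR_s^{1/2}t^{-3/2}.$$
Since $k\le Ct$, all steps together contribute at most $C\sqrt{R_s/t_0}$.

*The changes of level.* On passing from level $i+1$ to level $i$ at time $t$, the error is $y_i=(\Pi_i-\Pi_{i+1})\zeta(t)$. It is $a$-orthogonal to $V_{i+1}$, and
$$\|y_i\|_A\le\|(\Pi_i-I_{i+1})\zeta(t)\|_A\le C\sqrt{R_i/t_0}.$$
For $\|v\|_A=1$, orthogonality gives $|a(v,S_iy_i)|=|a(w_i,y_i)|\le e_i(g_i)^{1/2}\|y_i\|_A$. By (2.7),
$$\Bigl\|\sum_{i<s}S_iy_i\Bigr\|_A^2\le\frac{C\rho}{t_0}\sum_{i<s}R_i.$$
At most $\min\{s,\log_22R\}\le\sqrt{sl}$ of these levels have $H_i\le R$. So $\sum_{i<s}R_i\le R\sqrt{sl}+H_s\le C\sqrt{T_s}$. Lemma 4.2 gives $\rho\le Cl^{-1/2}$, and the right side is therefore at most $C\epsilon^2$. ∎

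**Theorem 4.5.** *For $J\ge2$, $1<R\le M$ and $l\ge1$,*
$$\Bigl|\rho-\frac{\Gamma(R)}{\sqrt{\omega l}}\Bigr|\le C\Bigl(\frac{\Gamma(R)}{l^{7/12}}+\frac1l+\frac\delta b\Bigr).\tag{4.8}$$

*Proof.* If $l<\log_22R$, both terms on the left are $O(1/l)$. So let $l\ge\log_22R$.

By (4.5), $\|F\|_A^{1/2}$ is the maximum of $\|\sum x_s^\pm\sqrt{\eta_s}\,S_s\psi_s^\pm\|_A$ over Euclidean unit vectors $x=(x_s^\pm)_{s\le J-2}$. Put
$$u_x=\sum_{s,\pm}x_s^\pm\sqrt{\eta_s}\,\zeta^\pm\bigl((1+l^{-1/3})T_s\bigr),\qquad\Lambda=\max_{|x|=1}\|u_x'\|^2.$$
Lemma 4.4, the estimate (4.6) on level $0$, and the Cauchy–Schwarz inequality give
$$\bigl|\,\|F\|_A^{1/2}-\Lambda^{1/2}\bigr|\le Cl^{-1/12}\Bigl(\sum_s\eta_sT_s^{-1/2}\Bigr)^{1/2}\le Cl^{-1/12}\bigl(\Gamma l^{-1/2}\bigr)^{1/2}.$$
With Lemma 4.2, this yields $|\,\|F\|_A-\Lambda|\le C\Gamma l^{-7/12}$.

To evaluate $\Lambda$, note that
$$\int_0^M\zeta_x^\pm(t)\,\zeta_x^\pm(t')\,dx=\frac2M\sum_{n\ge1}e^{-(t+t')\theta_n^2}.$$
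This is a Riemann sum of a decreasing function, and it differs from $(\pi(t+t'))^{-1/2}$ by at most $2/M$. For opposite signs the series alternates, so its modulus is at most $2/M$. Since $\sum_s\eta_s\le2R$,
$$\Lambda=\frac{\|G'\|}{\sqrt{(1+l^{-1/3})\,\omega l}}+O(R/M),$$
where $G'$ is the section $s,t\le J-2$ of $G$. Because $G$ is positive semidefinite,
$$0\le\Gamma-\|G'\|\le\sum_{s\ge J-1}G_{ss}\le CR/M.$$
Together with $\rho=\|F\|_A+O(1/l)$, these estimates give (4.8). ∎

Two special cases are worth recording. For fixed $R>1$,
$$\sqrt{\omega l}\,\rho\to\Gamma(R)>0\qquad\text{as }l\to\infty\text{ and }\sqrt l\,\delta/b\to0.$$
If instead $R\to\infty$, $l/\log R\to\infty$ and $\sqrt{l\log R}\;\delta/b\to0$, then
$$\rho\sim\chi_*\sqrt{\frac{2}{\pi\omega l\log_2R}}.$$
The logarithm counts the grids that are finer than the horizon. Each of them smooths on the scale $\delta$, and their smoothing times add up.

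**Theorem 4.6.** *There is a constant $C_0$, depending only on $\omega$, such that for all $R>1$ and $l\ge1$ with $b/\delta\ge C_0\,l^{3/2}\sqrt{\log_22R}$,*
$$\rho\asymp\frac1l+\frac{\min\{R-1,1\}^4}{\sqrt{l\log_22R}}.$$

*Proof.* The upper bound follows from Lemmas 4.1 and 4.2. For the lower bound, let $l_0$ be a large constant.

*Case 1: $l<l_0$.* Diagonal dominance gives $K_0\ge\frac13I$. Take $v$ proportional to $K_0^{-l}w$, with $w\ne0$ $a$-orthogonal to $V_1$. Then (2.7) gives $\rho\ge9^{-l}\ge c$.

*Case 2: $l\ge l_0$.* By (4.8), $\Gamma l^{-1/2}\le C(\rho+1/l)$. It is therefore enough to prove $\rho\ge c/l$, and we may assume $\rho\le1/4$.

Let $v$ be the multiple of $A_0^{-1}(1,\dots,1)^T$ with $\|v\|_A=1$. Since $A_0\le\Delta_0$, we have $\|A_0v\|_0\le C/M$. By Lemma 2.2, all later residuals obey the same bound.

For a small constant $\kappa$, choose $s$ with $\kappa M/(2\sqrt l)<H_s\le\kappa M/\sqrt l$. If $C_0$ is large, then $H_s\ge R$ and
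$$\sum_{i\le s}d_i\le\frac{CT_s}{M^2}\le\frac{Cl\,(H_s^2+R^2\log_22R)}{M^2}\le\frac14.$$
Hence $\|w_s\|_A^2\ge1/2$, and (2.5) gives $\|g_s\|_s\ge c/M$.

Since $H_s\ge R$, we have $A_s\ge c\Delta_s$. By (2.9), the vector of differences of neighbouring nodal values of $g_s$ has squared norm
$$H_s^2(\Delta_sg_s,g_s)_s\le CH_s^2\|g_s\|_A^2\le\frac{C}{lM^2}.$$
For large $l_0$ this implies $\|g_s^{\rm odd}\|_s\ge c/M$.

Finally, $A_s^{-1}\ge\Delta_s^{-1}$, and $\mu_{s+1}\ge1-R/H_s$ gives $A_{s+1}^{-1}-\Delta_{s+1}^{-1}\le(R/H_s)A_{s+1}^{-1}$. From (2.6) and (3.9),
$$\rho\ge e_s(g_s)\ge\tfrac12H_s^2\|g_s^{\rm odd}\|_s^2-\frac R{H_s}\ge\frac{c\kappa^2}l-\frac2{\kappa C_0l}.$$
Taking $C_0$ large finishes the proof. ∎

## 5. An explicit example

For $1<R\le2$ the stiffness matrix is pentadiagonal, and all entries of $G$ are elementary. Formula (3.4) holds on every level with $\alpha=c_2$, and $\lambda_s=(2-6c_2/H_s)/H_s^2$. For $\delta=2h$ we have $c_2=5/32$, and these formulas give the following rounded values.

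| $s$ | $\xi_s$ | $\eta_s$ | $\tau_s$ | $G_{ss}$ |
|---|---|---|---|---|
| 0 | 0.19381 | 0.02297 | 0.941 | 0.00945 |
| 1 | 0.17084 | 0.00796 | 3.553 | 0.00168 |
| 2 | 0.16288 | 0.00346 | 12.615 | 0.00039 |
| 3 | 0.15943 | 0.00162 | 46.607 | 0.00009 |

The remaining diagonal entries sum to less than $10^{-4}$. From $G_{00}\le\Gamma\le\operatorname{tr}G$ we obtain $0.009<\Gamma(2)<0.012$.

Thus the first coarsening moves each effective end of the bar by only $0.023\,h$. This is enough to change the smoothing rate from $l^{-1}$ to $l^{-1/2}$. It also makes the constant in [5, (4.7)] on the finest grid grow like $0.0122\,b/h$.

## 6. Conclusions

For the one-dimensional peridynamic model with constant kernel, the error operator of the Galerkin V-cycle is the sum of an explicit boundary term and a remainder of order $1/l$. The boundary term records the change of the Milne length between grids. It is present for every $\delta>h$, and its norm has leading part $\Gamma(R)/\sqrt{\omega l}$. An affine correction on each level removes it exactly.

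The constants $C$ have not been made explicit. In particular, Theorem 4.3 guarantees contraction of the corrected cycle only when $l$ exceeds a constant depending on $\omega$, and we claim no gain for one or two smoothing steps. The exponent $7/12$ in (4.8) has not been optimized. Higher dimensions, where the two end slopes would be replaced by a normal derivative along the boundary, are not treated here.
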